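# Delay-Optimal Power and Subcarrier Allocation for Heterogeneous Users Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the delay-optimal OFDMA problem of Lau and Cui, in which a base station serves $K$ heterogeneous queues and minimizes weighted average delay plus average power. Its Bellman equation has exponentially many states. We prove that this curse of dimensionality cannot be removed. Computing the optimal cost is EXPTIME-hard with one subcarrier, independent ON/OFF fading, Poisson arrivals, light traffic and infinite buffers, with or without power control. With large finite buffers, it is also EXPTIME-hard to decide which of two connected users, each holding one packet, should be served. Hence no polynomial-time algorithm is delay-optimal, and this conclusion needs no complexity assumption. The result covers the weighted asymmetric version of the random-connectivity problem of Tassiulas and Ephremides. When the number of subcarriers may grow, we show that inverse-polynomial relative accuracy is PSPACE-hard, also under Rayleigh fading.

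## I. INTRODUCTION

Exactly delay-optimal wireless schedulers are known mainly for symmetric users. Tassiulas and Ephremides [2] proved that serving the longest connected queue is optimal for identical users with ON/OFF channels. Related results hold for multiaccess fading, power control and multiple servers [3]–[5]. For heterogeneous users without fading or power control, the $c\mu$ rule is optimal [6]. With both heterogeneity and fading, index rules are known to be optimal only under extra conditions [7].

Lau and Cui [1] formulated the heterogeneous OFDMA problem as a $K$-dimensional Markov decision problem (MDP). They showed that the optimal action is multi-level water-filling, with levels given by a potential function of the joint queue state. Their exact algorithm stores an exponentially large table. Their linear-complexity algorithm, like that of [8], is proposed as asymptotically optimal. This leaves open whether a better algorithm could be both efficient and optimal.

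Earlier hardness results do not answer this question. The closest is that of Papadimitriou and Tsitsiklis [9], who proved EXPTIME-completeness for closed multiclass networks with routing. Results for wireless systems rest on interference constraints [10] or on an allocation problem that is already hard in a single slot [11], [12]. A lower bound for the present problem meets three obstacles.

- **No Routing.** Packets arrive from outside and leave after one service. No queue can pass a signal to another.
- **An Easy Per-Slot Problem.** Given the water levels, each subcarrier goes to the connected user with the highest level.
- **No Exogenous Memory.** Channels and arrivals are independent over time and across users. With infinite buffers every packet must eventually be sent, and arrivals keep disturbing any information stored in the queues.

In this paper we show that multiuser diversity alone suffices for hardness. A scheduler may keep one packet in a queue, so that it has something to send when the other channels are OFF. The set of queues kept nonempty then acts as a rewritable memory. We choose the parameters so that an optimal scheduler must use this memory to run an exponentially long interactive proof, with the order of packet arrivals supplying the coins.

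The outside results we use are the interactive proofs of [13], [14] and, for one corollary, the determinant algorithm of [18]. The use of proof systems to show hardness of stochastic optimization follows [15]. Our comparison lemma is of the classical type in [16], and the subset-sum encoding comes from [17].

## II. SYSTEM MODELS

### A. Physical Layer Model

There are $K$ users and $N_F$ subcarriers. The power gain of user $k$ on subcarrier $n$ is $G_{k,n}\in\{0,1\}$, with $\Pr[G_{k,n}=1]=\rho_{k,n}$ and $\rho_k:=\sum_n\rho_{k,n}>0$. The gains are independent over users, subcarriers and slots. The scheduler observes them and gives each subcarrier to at most one user. We treat two modes.

- *Power control:* power $p\ge0$ gives rate $\log(1+pG_{k,n})$ and costs $p$.
- *Fixed power:* the rate is $G_{k,n}$ and there is no power cost.

### B. Queue Model and Control Policy

User $k$ has Poisson arrivals of rate $\lambda_k$, exponential packet sizes of mean $\overline N_k$, and a buffer of $N_Q\le\infty$ packets. We use the short-slot birth-death dynamics of [1, Sec. V], written in continuous time. Queue $Q_k$ increases at rate $\lambda_k$ unless it is full. Unless it is empty, it decreases at rate $\mathbb E_G[R_k]/\overline N_k$, where $R_k$ is the total rate allocated to it. Policies may depend on the entire past.

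*Problem 1 (Delay-Optimal Policy):* Given weights $\beta_k>0$, put $c_k=\beta_k/\lambda_k$. Starting from empty queues, minimize
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Big(\sum_kc_kQ_k(s)+\text{power cost at time }s\Big)ds .$$
The infimum is denoted by $\theta^*$. Input numbers are rationals written in binary.

## III. MARKOV DECISION PROBLEM AND MAIN RESULTS

### A. Reduced State Bellman Equation

Under power control, let $\psi(w)=\sup_{p\ge0}\{w\log(1+p)-p\}$ and $w_\circ=1$. Under fixed power, let $\psi(w)=w^+$ and $w_\circ=0$. In both modes $\psi$ is convex, vanishes on $(-\infty,w_\circ]$, and is smooth and strictly increasing beyond $w_\circ$.

For a function $V$ of the queue state, let $\nabla_kV(\mathbf Q)=V(\mathbf Q+\mathbf e_k)-V(\mathbf Q)$, taken as zero at a full queue. The *level* of user $k$ is $w_k=[V(\mathbf Q)-V(\mathbf Q-\mathbf e_k)]/\overline N_k$, taken as zero at an empty queue. Minimizing the cost rate plus the drift of $V$ over all actions gives
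$$\mathcal BV(\mathbf Q)=\sum_kc_kQ_k+\sum_k\lambda_k\nabla_kV(\mathbf Q)-\mathcal H,\qquad \mathcal H=\sum_n\mathbb E\max_kG_{k,n}\psi(w_k).\tag{1}$$

The reduced state Bellman equation of [1] is $\mathcal BV\equiv\theta^*$. It has a solution for finite $N_Q$, by the vanishing-discount argument, since all states communicate under a policy of bounded cost. The corresponding optimal policy gives each subcarrier to the ON user with the highest level, provided that this level exceeds $w_\circ$.

*Lemma 1 (Comparison):*

1. If $V$ is bounded and $\mathcal BV\ge\theta$, then $\theta^*\ge\theta$.
2. If $V\ge0$ and $\mathcal BV\le\theta$, then $\theta^*\le\theta$.
3. If $V-V'$ attains its maximum at $\mathbf Q$, then $\mathcal BV(\mathbf Q)\le\mathcal BV'(\mathbf Q)$.

*Proof:* For 1), apply Dynkin's formula to any policy of finite cost. For 2), apply it with localization to the policy attaining (1). This process does not explode, because departures cannot outnumber arrivals. For 3), at $\mathbf Q$ we have $\nabla_kV\le\nabla_kV'$, and every level of $V$ is at least the corresponding level of $V'$. ∎

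### B. Main Results

*Theorem 1 (EXPTIME-Hardness):* Fix $N_F\ge1$ and either power mode. For every language $\mathcal L\in\mathrm{EXPTIME}$, there is a polynomial-time map from words $x$ to a system, an integer $M$, a rational $\hat\theta$, a queue state $\hat{\mathbf Q}\in\{0,1\}^K$ and users $k_0,k_1$, with the following properties.

- (a) For every $N_Q$ with $M\le N_Q\le\infty$, we have $\theta^*<\hat\theta$ if $x\in\mathcal L$, and $\theta^*>\hat\theta$ otherwise.
- (b) Take any finite $N_Q\ge M$ and any solution of the Bellman equation. In state $\hat{\mathbf Q}$, a subcarrier on which exactly $k_0$ and $k_1$ are ON is given to $k_1$ if $x\in\mathcal L$, and to $k_0$ otherwise.

Moreover, $\rho_{k,n}$ does not depend on $n$, all users but one have $\overline N_k=1$, and $\sum_k\lambda_k\overline N_k/\rho_k<1/2$.

The gap in (a) is exponentially small. With more subcarriers it can be made polynomial.

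*Theorem 2 (Hardness of Approximation):* Let $N_F$ be part of the input and let $N_Q=\infty$. In either power mode, approximating $\theta^*$ to inverse-polynomial relative error is PSPACE-hard, even if all numerators and denominators in the input are polynomially bounded. Thus there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{PSPACE}$.

The same approximation problem is PSPACE-hard for power control under independent Rayleigh fading, where each link has mean gain either zero or a common value given in binary.

*Corollary 1 (Time and Memory):* Let $N_F=1$.

1. There is $c>0$ such that any algorithm deciding (a) or (b) takes time at least $2^{|I|^c}$ on infinitely many instances $I$.
2. For fixed power and finite $N_Q$ given in binary, deciding whether $\theta^*<\hat\theta$ is EXPTIME-complete.
3. In the setting of 2), suppose that one polynomial-space algorithm implements an optimal stationary policy for every instance, given a suitable table of polynomial size. Then $\mathrm{PSPACE}=\mathrm{EXPTIME}$. No restriction is placed on how the table is computed or learned.

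The proofs are in Section V-B.

## IV. A HOLDING PROBLEM

We first isolate the decision of which queues to keep nonempty.

*Definition 1 (Holding Problem):* There are $m$ items. Item $k$ is offered at the times of an independent Poisson process of rate $\alpha_k>0$. A controller holds a set $S$ of items, may accept any offer, and may discard items at any time. Costs are discounted at rate one, and the cost rate is
$$f(S)=\sum_{k\in S}b_k+F(S),\qquad F(S)=\sum_{n=1}^{N_F}\prod_{k\in S}(1-\rho_{k,n}),\qquad b_k>0.\tag{2}$$

Here $F(S)$ is the expected number of subcarriers on which no user of $S$ is ON. The optimal cost $W$ is the fixed point of the monotone contraction
$$W(S)=\min_{T\subseteq S}\frac{f(T)+\sum_k\alpha_kW(T\cup k)}{1+\sum_k\alpha_k}.\tag{3}$$
For any set function $\Phi$, write
$$\mathcal D\Phi(S)=f(S)-\Phi(S)+\sum_k\alpha_k[\Phi(S\cup k)-\Phi(S)].$$
Call $T$ *stable* if $\mathcal DW(T)=0$. The following facts hold for an arbitrary cost rate $f$, directly from (3).

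- **(H1)** $W$ is nonincreasing under inclusion, $\min f\le W\le\max f$, and $\mathcal DW\ge0$.
- **(H2)** Every $S$ contains a stable $T$ with $W(T)=W(S)$, namely a minimizer in (3). In particular, $\emptyset$ is stable.
- **(H3)** If $\Phi$ is nonincreasing and $\mathcal D\Phi\ge0$, then $\Phi\le W$.
- **(H4)** An increasing affine change of $f$ changes $W$ in the same way. Changing $f$ by at most $\xi$ changes $W$ by at most $\xi$.

*Lemma 2 (Hardness of the Holding Problem):* Fix $N_F$ and $\mathcal L\in\mathrm{EXPTIME}$. From $x$ one can construct in polynomial time a holding problem with $\rho_{k,n}>0$ independent of $n$, rationals $\hat W$ and $\sigma>0$, a set $\hat S$, and items $k_0,k_1\in\hat S$, such that
$$\hat W-W(\emptyset)\qquad\text{and}\qquad W(\hat S\setminus k_0)-W(\hat S\setminus k_1)$$
are both at least $\sigma$ if $x\in\mathcal L$, and both at most $-\sigma$ otherwise.

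For $\mathcal L\in\mathrm{PSPACE}$, the same gaps can be obtained with $\sigma=1/20$, polynomial $N_F$, $\rho_{k,n}\in\{0,1\}$, $\rho_k\ge1$, and polynomially bounded integers $\alpha_k,b_k$.

*Proof:* See Appendix A. ∎

## V. APPLICATION TO OFDMA SYSTEMS

### A. Embedding the Holding Problem

Take a holding problem, and let $A\ge2$ bound $m$, $N_F$ and all of $\alpha_k,b_k,1/b_k,1/\rho_k$. From now on, constants in $O(\cdot)$ and reciprocals of constants in $\Omega(\cdot)$ are bounded by fixed polynomials in $A$. Let $1/\eta$ be an integer exceeding a sufficiently large fixed power of $A$. Set
$$d=\eta^2,\qquad\omega=\eta^4,\qquad\mu=\eta^{10},\qquad\varepsilon=\eta^{11},\qquad M=\eta^{-2},$$
$$h=N_F(1-\varepsilon)\psi,\qquad r=h'(2),\qquad X=\psi(2),\qquad U=\frac{\eta X}{r}\,W .$$

Each item $k$ becomes a user with the given $\rho_{k,n}$ and
$$\overline N_k=1,\qquad\lambda_k=\mu r\alpha_k,\qquad c_k=\mu r(2-w_\circ)+\varepsilon Xb_k.\tag{4}$$
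We add one *anchor* user $0$ with
$$\overline N_0=1/\mu,\qquad\lambda_0=d\mu,\qquad\rho_{0,n}=1-\varepsilon .$$
Put
$$\Lambda=\sum_{k\ge1}\lambda_k,\qquad\theta_0=2d+\Lambda w_\circ,\qquad\theta_1=\theta_0+\lambda_0U(\emptyset)=\theta_0+\frac{\eta^{13}X}{r}W(\emptyset).\tag{5}$$
The weight $c_0$ is defined, together with numbers $y_1=2$ and $y_q\in[2,3q]$, by the single-queue equations
$$c_0q+d\,y_{q+1}-h(y_q)=\theta_0-2\Lambda+\varepsilon XN_F,\qquad q\ge1.\tag{6}$$
Appendix B shows that (6) has a solution and that $c_0>0$ is computable to any accuracy in polynomial time.

Each transmission of an anchor packet plays the role of one run of the holding problem, and its random duration provides the discounting. The first term of $c_k$ makes the scheduler indifferent, to leading order, between sending a small packet now and sending it after the anchor packet. What remains is the price $b_k$ and the capacity wasted when the anchor is OFF. Together these give (2).

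Write states as $(q,\mathbf Q)$, where $q$ is the anchor's queue length. Let $|\mathbf Q|=\sum_{k\ge1}Q_k$, and let $\mathbf 1_S$ be the indicator vector of $S$.

*Lemma 3 (Bounding Potentials):* Let $M\le N_Q\le\infty$. There are a bounded function $V^-$ and a function $V^+\ge0$, both zero at the empty state, such that
$$\mathcal BV^\pm(0,\mathbf 0)=\theta_1+O(\eta^{14}),\tag{7}$$
$$\mathcal BV^-\ge\theta_1+\eta^{12},\qquad\mathcal BV^+\le\theta_1-\eta^{12}(q+|\mathbf Q|)\quad\text{at all other states},\tag{8}$$
$$V^\pm(1,\mathbf 1_S)=2/\mu+2|S|+U(S)+O(\eta^2)\quad\text{for all }S.\tag{9}$$
The levels of $V^-$ are $O(M)$ in absolute value, and those of $V^+$ are $O(1+q+|\mathbf Q|)$.

*Proof:* See Appendix B. ∎

The margins in (8) allow small changes to the system.

*Lemma 4 (Optimal Cost and Potential):* Consider any system on the same states whose Bellman operator $\mathcal B'$ satisfies
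$$\mathcal B'V^-\ge\mathcal BV^--\eta^{14},\qquad\mathcal B'V^+\le\mathcal BV^++\eta^{14}(1+q+|\mathbf Q|).\tag{10}$$
Its optimal cost is $\theta^*=\theta_1+O(\eta^{14})$. If $N_Q$ is finite, every solution $V$ of its Bellman equation with $V(0,\mathbf 0)=0$ satisfies $V^-\le V\le V^+$.

*Proof:* The first claim follows from (7), (8), (10) and Lemma 1. Consequently $\mathcal B'V^+<\theta^*<\mathcal B'V^-$ at every nonempty state. By part 3) of Lemma 1, both $V-V^+$ and $V^--V$ can attain their maxima only at the empty state, where they vanish. ∎

### B. Proofs of the Main Results

*Proof of Theorem 1:* Embed the first holding problem of Lemma 2, taking also $A\ge1/\sigma$. Then $\log(1/\eta)$ is polynomial in $|x|$. Round every $\lambda_k$ and $c_k$ upward to a multiple of $\eta^{20}$, with error at most $2\eta^{20}$, leaving $\lambda_0$ unchanged. The rounded system satisfies (10), and its load is $O(\eta^2)$.

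Let $\hat\theta$ be a rational within $\eta^{14}$ of $\theta_0+\eta^{13}X\hat W/r$. By Lemma 4,
$$\hat\theta-\theta^*=\frac{\eta^{13}X}{r}\big(\hat W-W(\emptyset)+O(\eta)\big).\tag{11}$$
This proves (a).

For (b), take $\hat{\mathbf Q}=(1,\mathbf 1_{\hat S})$. By Lemma 4 and (9), the levels of $k_0$ and $k_1$ in this state are both $2+O(\eta)>w_\circ$, and
$$w_{k_1}-w_{k_0}=\frac{\eta X}{r}\big(W(\hat S\setminus k_0)-W(\hat S\setminus k_1)+O(\eta)\big).$$
Lemma 2 gives the required sign. ∎

*Proof of Theorem 2:* Use the second holding problem of Lemma 2. Now $A$ and $1/\eta$ are polynomial in $|x|$, and so are all numerators and denominators after rounding. Since $0<\theta^*<1$, (11) gives an inverse-polynomial relative gap.

For Rayleigh fading, start from the fixed-power instance. Replace each subcarrier by $1/\varepsilon$ copies. Make the anchor permanently OFF on one copy and permanently ON on the others, and multiply all packet sizes by $1/\varepsilon$. Since $\psi(w)=w^+$ is homogeneous, $\mathcal B$ is unchanged. All links are now deterministic. Let $N'$ be the new number of subcarriers, and let $w$ denote levels in this system.

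Next give each ON link the gain $\lceil e^B\rceil E$, with independent unit exponentials $E$. Multiply all packet sizes by the integer $B$, and allow power control. The term $w^+$ of an ON link in (1) becomes
$$\chi(w,E)=\sup_{p\ge0}\Big\{\frac wB\log\big(1+p\lceil e^B\rceil E\big)-p\Big\}.$$
The logarithm is at most $B+1+E+p$, so $\chi\le w^+(1+(1+E)/B)$ whenever $w\le B$. Taking $p=1/B$ and using $\mathbb E\log E\ge-1$ gives, for every $w$,
$$\mathbb E\chi\ge w^+\Big(1-\frac{1+\log B}{B}\Big)-\frac1B .$$
For $V^-$, the term $\mathcal H$ therefore increases by at most $O(N'M/B)$. For $V^+$, it decreases by at most $O\big(N'(1+q+|\mathbf Q|)(\log B)/B\big)$. A polynomially large $B$ gives (10), so (11) remains valid. ∎

*Proof of Corollary 1:* Part 1) follows from Theorem 1 and the deterministic time hierarchy theorem.

For 2), by (1) it suffices to use priority orders on subsets of users as actions. The MDP is unichain, because the full state is always accessible. It has exponentially many states and actions, so linear programming solves it in exponential time.

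For 3), enumerate all tables, and discard those on which the algorithm fails to define a policy within its space bound. Each remaining table defines a unichain generator with rational entries computable in polynomial space. Its average cost is a ratio of determinants of exponential order. Determinants are computable in space polylogarithmic in the size of the matrix [18]. We can therefore test in polynomial space whether some table has cost below $\hat\theta$. ∎

## VI. DISCUSSIONS

*Remark 1 (The Slotted Model):* Theorem 1(a) also holds in the slotted single-server model of [2], with weighted backlog as the cost. Use independent Bernoulli arrivals of probability $\lambda_k\tau$ and service success probabilities $\tau/\overline N_k$. The transition probabilities differ from the birth-death ones by $O(\tau^2)$. After the drift is divided by $\tau$, (10) holds for $\tau=\eta^{30}$, and Lemma 1 has the same proof in discrete time. So the longest-connected-queue rule has no optimal extension to weighted heterogeneous users whose cost can be evaluated in polynomial time.

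*Remark 2 (Scope):* The reductions use unequal weights and unequal channel statistics. They do not cover the identically distributed Rayleigh gains of [1], and they do not exclude approximation within a constant factor or asymptotic optimality as $K\to\infty$.

## VII. SUMMARY

For heterogeneous users, delay-optimal scheduling over one fading subcarrier requires exponential time, although the allocation in each slot is a simple comparison of water levels. With many subcarriers, even inverse-polynomial accuracy is PSPACE-hard. The difficulty lies in choosing which queues to keep nonempty for multiuser diversity. It requires neither routing, interference, channel memory nor packet loss.

## APPENDIX A: PROOF OF LEMMA 2

**Step 1: A game against random coins.** We use two published results.

- Every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time [13]. By padding, every language in EXPTIME has one whose verifier runs in polynomial space and exponential time.
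- Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier [14].

We take both error probabilities to be at most $1/3$.

A *node* $v$ consists of a time $t\in\{0,\dots,t_*\}$ and a verifier configuration, written in $s=\mathrm{poly}(|x|)$ bits. At a node with $t<t_*$, a fair coin $j\in\{0,1\}$ is tossed, the prover chooses a bit $a$, and play moves to a node $\Gamma(v,j,a)$ of time $t+1$. In each step the verifier uses at most one of the two bits. The map $\Gamma$ is computable in polynomial time.

At time $t_*$, let $\pi(v)$ be the indicator of rejection. At earlier times let
$$\pi(v,j)=\min_a\pi(\Gamma(v,j,a)),\qquad\pi(v)=\tfrac12[\pi(v,0)+\pi(v,1)].$$
We begin the game at a root $o$ of time $0$, at which $a$ is ignored. Coin $0$ starts the verifier, and coin $1$ starts a dummy game that rejects with probability exactly $1/2$. Thus
$$\pi(o,1)=\tfrac12,\qquad\pi(o,0)\le\tfrac13\ \text{ if }x\in\mathcal L,\qquad\pi(o,0)\ge\tfrac23\ \text{ otherwise}.\tag{12}$$

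**Step 2: Encoding the game by sets.** There are two disjoint banks of *slow items*. Each bank has $4s$ data items, four tokens $\mathrm{tok}_{ja}$, two coins $\mathrm{coin}_j$ and one seal. A node of time $t$ uses bank $t\bmod2$.

The set $D(v)$ spells the bits of $v$ twice, choosing one of two data items for each of $2s$ positions. Hence $|D(v')\setminus D(v)|\ge2$ for distinct nodes. List the items of $D(v)$, then the four tokens, and finally the seal. This list has length $L=2s+5$. Let $B_l(v)$ be the set of its first $l$ entries.

The *legal* sets are as follows, where $t$ is the time of $v$.

| Type | Set | Rank | Label |
|---|---|---|---|
| I | $B_l(o)$, $0\le l<L$ | $l$ | $\pi(o)$ |
| II | $B_L(v)$ | $L+t(L+1)$ | $\pi(v)$ |
| III | $D(v)\cup\{\text{seal},\mathrm{coin}_j,\mathrm{tok}_{ja}\}\cup B_l(\Gamma(v,j,a))$, $t<t_*$, $0\le l<L$ | $L+t(L+1)+1+l$ | $\pi(v,j)$ |

In type III, the displayed seal, coin and token belong to the bank of $v$. Let $Z=L+t_*(L+1)$, and define $\Phi=Z-\text{rank}+\text{label}\in[0,Z+1]$ on legal sets.

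A *forward step* raises the rank by one in one of two ways. From type I or III, it adds the next entry of the unfinished list. If that entry is the seal, only the completed list is kept. From a nonterminal set of type II, it adds $\mathrm{coin}_j$ and discards all tokens except one $\mathrm{tok}_{ja}$.

*Claim.* Let $S$ and $S'\subseteq S\cup k$ be legal. Then either $\Phi(S')\ge\Phi(S)$, or $S'$ is obtained by a forward step that adds $k$.

If the rank falls, the inequality holds because labels lie in $[0,1]$. The remaining cases are these.

- $S'$ has type I. Then $S$ has type I, and $S'$ is $S$ or the next prefix.
- $S'$ has a seal that is not in $S$. Then $k$ is that seal. No coin of its bank is present, so $S'$ has type II. All its other $L-1$ items must be in $S$, so this is the forward step completing a list.
- $S$ and $S'$ share their seal. They have the same node, since only one item is new. If $S$ has type II, then $S'=S$ or $k$ is a coin and the step is forward. If $S$ has type III, then a return to type II needs three new tokens, and a change of $j$ needs a new coin and a new token. So $S'$ has type III with the same $j$ and the same label. If its rank is higher, then $k$ lies in the other bank. Hence $a$ is unchanged and $k$ is the next list entry.

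This proves the claim. Extend $\Phi$ to all sets of slow items by minimizing over legal subsets, noting that $\emptyset$ is legal. The extension is nonincreasing. By the claim, it agrees with $\Phi$ on legal sets.

Let $m_s$ be the number of slow items. Give each the rate $\alpha=100(Z+1)^2$, and put $P=(m_s\alpha+1)(Z+1)$. Define
$$g(S)=\begin{cases}\alpha&\text{types I and III},\\2\alpha&\text{type II with }t<t_*,\\\pi(v)&\text{type II with }t=t_*,\\P&S\text{ not legal}.\end{cases}$$

Consider $\sum_k[\Phi(S\cup k)-\Phi(S)]$. By the claim, it is at least $-1$ for types I and III. For nonterminal type II it is at least $\sum_j[-1+\pi(v,j)-\pi(v)]=-2$. For terminal type II it is zero.

It follows that $\Phi'=(1-(Z+1)/\alpha)\Phi$ satisfies $\mathcal D\Phi'\ge0$ for the cost rate $g$:

- At nonterminal legal sets, $\mathcal D\Phi'\ge(Z+1)g/\alpha-\Phi'\ge0$.
- At terminal legal sets, $g=\Phi\ge\Phi'$.
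- At all other sets, the inequality follows from the choice of $P$.

Also, $\Phi'\ge\Phi-1/100$.

**Step 3: Computing the cost with fast items.** A NAND circuit of polynomial size computes, from the indicator of a slow set, whether $g$ equals each of $1,\alpha,2\alpha,P$. Only terminal values of $\pi$ are needed for this.

For each wire $u$, use items $u,\bar u$ with the constraint $u+\bar u=1$. Here an item is identified with its membership indicator, and the input wires $u$ are the slow items. For a gate with inputs $u,u'$ and output $u''$, add four items with the constraints
$$z_{10}+z_{11}+\bar u=1,\quad z_{00}+z_{01}+u=1,\quad z_{01}+z_{11}+\bar u'=1,\quad z_{11}+u''=1.$$
Call all new items *fast*. Every constraint has the form $|S\cap E_i|=1$ with $|E_i|\in\{2,3\}$, and every item occurs in some constraint.

Each slow set has a unique extension satisfying all constraints. On that extension, $g$ equals a linear form $\ell(S)=\sum_{k\in S}\ell_k$ in the output wires, with integers $\ell_k\ge0$. Define
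$$f_1(S)=\ell(S)+P\Big(\sum_i4^i(|S\cap E_i|-1)\Big)^2,\qquad f_2(S)=\ell(S)+P\sum_i(|S\cap E_i|-1)^2 .$$
In both functions the penalty vanishes exactly when all constraints hold, and is otherwise at least $P\ge\max g$. For $f_1$ this uses uniqueness of base-4 expansions. Hence each function is at least $g$ of the slow part of $S$, with equality on the extension. Applying (H3) to $\Phi'$, viewed as a function of the slow part, gives $W\ge\Phi-1/100$.

For the upper bound, give each fast item the rate $100m(Z+1)\bar f$, where $\bar f$ is an explicit integer upper bound on the cost rate. Consider the policy that takes every forward step when it is offered and always chooses a minimizing $a$. At each legal set, it collects and keeps exactly the fast items of the extension.

The expected undiscounted $g$-cost of each nonterminal legal set is $1$. The discounted $g$-cost at the terminal set is at most its rejection indicator. At most $Z+1$ collections are made, each with expected extra cost at most $1/(100(Z+1))$. Hence $W\le\Phi+1/100$ at $\emptyset$ and at the type III sets of the root.

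In the bank of the root, take
$$\hat S=D(o)\cup\{\text{seal},\mathrm{coin}_0,\mathrm{coin}_1,\mathrm{tok}_{00},\mathrm{tok}_{10}\},\qquad k_j=\mathrm{coin}_j .$$
Apart from sets of type I, the only legal subset of $\hat S\setminus k_{1-j}$ is the type III set with parameters $(o,j,0)$ and $l=0$. So, to within $1/100$,
$$W(\emptyset)=Z+\pi(o),\qquad W(\hat S\setminus k_{1-j})=Z-L-1+\pi(o,j).$$
By (12), the required gaps hold with $\hat W=Z+\frac12$ and $\sigma=1/20$. They still hold if the cost rate is perturbed by at most $1/100$.

**Step 4: Bringing the cost into the form (2).** For EXPTIME we use $f_1$. Put $a_k=\sum_{i:k\in E_i}4^i$ and $a_*=\sum_i4^i$. For a small rational $\delta>0$, set
$$\rho_{k,n}=\delta a_k,\qquad b_k=N_F\Big[\delta a_k+\delta^2\Big(\frac{a_k^2}2-a_*a_k+\frac{\ell_k}{2P}\Big)\Big].$$
Expanding the product in (2) to second order gives
$$f(S)=N_F\Big[1-\frac{\delta^2a_*^2}2+\frac{\delta^2}{2P}\big(f_1(S)+\xi(S)\big)\Big],\qquad|\xi(S)|\le P\delta\Big(\sum_ka_k\Big)^3 .$$
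Choose $\delta=2^{-\mathrm{poly}(|x|)}$ so that $\rho_{k,n}<1$, $b_k>0$ and $|\xi|\le1/100$. Then (H4) proves the first assertion.

For PSPACE we use $f_2$. Now $Z$, $\alpha$, $P$ and $\bar f$ are polynomial. For every $i$ and every pair in $E_i$, create $2P$ subcarriers on which exactly that pair is always ON. Put
$$b_k=\ell_k+P\sum_{i:k\in E_i}(2|E_i|-3)>0.$$
The identity $uu'=(1-u)(1-u')+u+u'-1$ shows that $f-f_2$ is constant. Again (H4) applies. ∎

## APPENDIX B: PROOF OF LEMMA 3

**The anchor equations.** Let $\kappa=O(d)$ be the right side of (6). On sequences with $2\le y_q\le3q$ for $q\ge2$, consider the update
$$c_0=h(2)+\kappa-dy_2,\qquad y_q\leftarrow h^{-1}(c_0q+dy_{q+1}-\kappa).$$
The argument of $h^{-1}$ is $qh(2)(1+O(d))$. Convexity gives $h(3q)\ge\frac32qh(2)$, so the update preserves this set of sequences. On $[h(2),\infty)$ the slope of $h^{-1}$ is at most $1/r$. The update is therefore a contraction with factor $O(d)$ in the norm $\sup_q|y_q|/q$.

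This solves (6), with $c_0=h(2)+O(d)$. The $j$-th iterate of $c_0$ involves only $j+1$ coordinates, so $c_0$ is computable in polynomial time.

**The term $\mathcal H$.** Let $y$ be the anchor's level, and put $\Psi_n=\max_{k\ge1}G_{k,n}\psi(w_k)$. Conditioning on the anchor's channel gives
$$\mathcal H=h(y)+(1-\varepsilon)\sum_n\mathbb E(\Psi_n-\psi(y))^++\varepsilon\sum_n\mathbb E\Psi_n .\tag{13}$$
We also use that $\mathcal H$ is nondecreasing in every level, that $0\le U=O(\eta)$, and that
$$\mu rU=\varepsilon XW,\qquad\lambda_kU=\varepsilon X\alpha_kW,\qquad0\le\theta_1-\theta_0=O(\eta^{13}).\tag{14}$$
Below, $C_2$ and then $C_1$ are chosen as sufficiently large polynomials in $A$, before $\eta$ is chosen.

### A. The Lower Potential

Let $y_1^-=2-C_1\eta^{12}$, and let $y_q^-=(y_q-C_2\mu2^q)^+$ for $q\ge2$. Write $S=\operatorname{supp}\mathbf Q$ and $\nu=\min(|\mathbf Q|,M)$. Define
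$$V^-(0,\mathbf Q)=w_\circ\nu,\qquad V^-(q,\mathbf Q)=\frac1\mu\sum_{i\le q}y_i^-+2\nu+U(S)\quad(q\ge1).$$
This function is bounded and satisfies (9) and the stated bound on levels. An arrival to a queue of length at least $M$ does not change it. The calculations below are therefore the same for all $N_Q\ge M$. Since $U$ is nonincreasing, all levels other than the anchor's are at most $2$.

*Case $q=0$.* All levels are at most $w_\circ$, so $\mathcal H=0$. At the empty state, $\mathcal BV^-=\theta_1-C_1\eta^{14}$. At other states,
$$\mathcal BV^-\ge\theta_0-C_1\eta^{14}+\mu r|\mathbf Q|-\Lambda\mathbf 1\{|\mathbf Q|\ge M\}\ge\theta_1+\eta^{12}.$$

*Case $q=1$.* Here $y=y_1^-+\mu[(2-w_\circ)\nu+U(S)]$, which is at least $2$ if $\mathbf Q\ne\mathbf 0$. The middle term of (13) thus vanishes, and
$$\mathcal H\le h(2)+r(y-2)+O(\mu^2M^2)+\varepsilon X(N_F-F(S)).$$
The anchor's arrival term is $dy_2-4C_2\eta^{12}$. Substituting (4), (6) and (14) into (1) gives
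$$\mathcal BV^-\ge\theta_0+\varepsilon X\,\mathcal DW(S)+\varepsilon X\sum_{k\in S}b_k(Q_k-1)-2\Lambda\mathbf 1\{|\mathbf Q|\ge M\}+rC_1\eta^{12}-O(\eta^{12}),$$
where the last constant does not depend on $C_1$. By (H1), $\mathcal DW\ge0$. If $|\mathbf Q|\ge M$, the third term is $\Omega(\eta^9)$ and exceeds $2\Lambda=O(\eta^{10})$. A large $C_1$ gives (8).

*Case $q\ge2$.* Now $y=y_q^-$ and $\mathcal H\le h(\max(y_q^-,2))+\varepsilon XN_F$. By (6),
$$\mathcal BV^-\ge\theta_0-O(\mu)+\big[h(y_q)-h(\max(y_q^-,2))-d(y_{q+1}-y_{q+1}^-)\big].$$
If $y_q^-\ge2$, the bracket is at least $(r-2d)C_2\mu2^q$. Otherwise it is at least
$$h(y_q)-h(2)-dy_{q+1}=(q-1)c_0-dy_2\ge c_0/2 .$$
A large $C_2$ gives (8).

### B. The Upper Potential

Let $y_1^+=2+C_1\eta^{12}$, and let $y_q^+=y_q+C_2\mu q$ for $q\ge2$. Define
$$J(\mathbf Q)=\min_{T\subseteq\operatorname{supp}\mathbf Q,\ T\text{ stable}}\big[U(T)+\omega(|\mathbf Q|-|T|)^2\big],$$
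$$V^+(0,\mathbf Q)=w_\circ|\mathbf Q|+\omega|\mathbf Q|^2,\qquad V^+(q,\mathbf Q)=\frac1\mu\sum_{i\le q}y_i^++(6q-4)|\mathbf Q|+J(\mathbf Q)\quad(q\ge1).$$
By (H1) and (H2),
$$J(\mathbf Q)=U(\operatorname{supp}\mathbf Q)+O(\omega)\qquad\text{when }|\mathbf Q|\le m+1.\tag{15}$$
This gives (9). For all $\mathbf Q$,
$$-2m\omega|\mathbf Q|\le J(\mathbf Q)-\omega|\mathbf Q|^2\le U(\emptyset).\tag{16}$$
Inequality (16) gives the stated bound on levels. It also shows that the anchor's level is at least $y_q^+$ whenever $q\ge1$.

Fix a minimizer $T$ in $J(\mathbf Q)$, and let $z=|\mathbf Q|-|T|$ be the number of surplus packets. Then $|\mathbf Q|\le z+m$ and $\nabla_kJ\le\omega(2z+1)$. If $z\ge1$, some packet can be removed while $T$ stays in the support. For $q\ge1$, the user holding that packet has level at least
$$6q-4+\omega z.\tag{17}$$
Every upper bound used below for an arrival term is nonnegative. These bounds therefore remain valid when an arrival is blocked by a full buffer.

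*Case $q=0$.* At the empty state,
$$\mathcal BV^+=dy_1^++\lambda_0U(\emptyset)+\Lambda(w_\circ+\omega)=\theta_1+O(\eta^{14}).$$
Otherwise some user $k$ has level at least $w_\circ+\omega|\mathbf Q|$. By convexity,
$$\mathcal H\ge\rho_k|\mathbf Q|\,\psi(w_\circ+\omega)=\Omega(\eta^8|\mathbf Q|).$$
By (16), the other terms of (1) total at most $\theta_0+O(\eta^{10}|\mathbf Q|)$. This gives (8).

*Case $q\ge2$.* We have $2\le y_q^+\le4q\le6q-4$. So (13), (17) and convexity give
$$\mathcal H\ge h(y_q)+rC_2\mu q+\Omega(\omega z).$$
The other terms of (1) total at most $c_0q+dy_{q+1}+dC_2\mu(q+1)+O(\mu(q+z))$. By (6), a large $C_2$ gives $\mathcal BV^+\le\theta_0-\mu(q+z)$, which implies (8).

*Case $q=1$, $z\ge1$.* In the same way, $\mathcal H\ge h(2)+\Omega(\omega z)$. Hence $\mathcal BV^+\le\theta_0+O(\mu z)-\Omega(\omega z)$, which implies (8).

*Case $q=1$, $z=0$.* Here $\mathbf Q=\mathbf 1_T$ with $T$ stable, and $J(\mathbf Q)=U(T)$. The anchor's level is
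$$y=y_1^++\mu[(2-w_\circ)|T|+U(T)+O(\omega)].$$
By (15), every user in $T$ has level $2+O(\eta)$, and
$$\nabla_kV^+=2+U(T\cup k)-U(T)+O(\omega)\qquad(k\ge1).$$
By (13) and convexity,
$$\mathcal H\ge h(2)+r(y-2)+\varepsilon X(N_F-F(T))-O(\varepsilon\eta).$$
The anchor's arrival term is $dy_2+O(\eta^{12})$. Substituting (4), (6) and (14) gives
$$\mathcal BV^+\le\theta_0+\varepsilon X\,\mathcal DW(T)-rC_1\eta^{12}+O(\eta^{12}),$$
where the last constant does not depend on $C_1$. Since $\mathcal DW(T)=0$ and $q+|\mathbf Q|\le m+1$, a large $C_1$ gives (8). ∎
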